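# Logit Dynamics at the Price of Stability in Set-Cover Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When $n$ players split the costs of the resources they use, a Nash equilibrium can cost $n$ times the optimum, although the best equilibrium is always within a factor $H_n\approx\ln n$. We ask whether memoryless players who move one at a time can reach the smaller factor quickly and without outside help.

We answer this for set-cover games with a private option. Each player chooses one of at most $s$ strategies: a shared resource, or a private option that costs no more than any resource available to her. Each resource is available to at most $k$ players. In our mechanism, a player makes logit choices with respect to the logarithm of her cost, at a rate that depends only on the popularity of her strategy and on whether it is private. From any undominated initial profile, after time polynomial in $n$, $k$, $s$ and $1/\varepsilon$, the expected social cost is at most
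$$(1+O(\varepsilon))H_k+O(\varepsilon^{-2}\log(s/\varepsilon))$$
times the optimum. When $\log s=o(\log k)$, a suitable $\varepsilon$ makes this $(1+o(1))H_k$, asymptotically the worst-case price of stability. The order $\log(ks)$ is best possible over all such games unless $\mathrm{NP}\subseteq\mathrm{BPP}$. If players join and leave on any schedule fixed in advance, the guarantee persists on time average, up to an additive term linear in the rate of change.

**Keywords:** Logit-response, Cost sharing, Price of stability, Locally stationary distribution

## 1. INTRODUCTION

Equilibrium analysis predicts the performance of a congestion game well when all equilibria are nearly efficient. Games with economies of scale are different. If the users of a server or a transit line share its fixed cost, a cheap resource can stay idle because nobody wants to be its first user. Performance is then decided by the dynamics.

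Logit-response is the standard model of noisy myopic behavior. With little noise it eventually selects an optimizer of the potential function, but the wait can be exponential. Shah and Shin [26] discovered that the timing of revisions can remove this delay. If players on unpopular strategies revise more often, a symmetric potential game approaches its optimal potential in nearly linear time, and it stays there while players slowly join and leave. Their aim was to show that a changing population of partly rational players operates efficiently.

Their theorem assumes identical players and a Lipschitz potential. It gives an additive guarantee on the potential, in time exponential in the number of strategies. In cost-sharing games the players have different options, the strategies are numerous, and the costs span many scales. Minimizing the social cost is also NP-hard.

In this paper we show that popularity-dependent clocks succeed in this setting too, when each player needs one resource and has a private option.

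### 1.1 Related Work

Logit-response is due to Blume [7]. Borowski and Marden [8] extended the result of [26] to a fixed number of player types. Maddux, Ouhamma and Kamgarpour [22] treat general potential games, with bounds exponential in the number of players. For congestion games with increasing costs, see Asadpour and Saberi [2] and Kleer [17]. Lykouris, Syrgkanis and Tardos [21] show that adaptive learners preserve price-of-anarchy bounds under population turnover. In our games such bounds are linear in $n$.

Anshelevich et al. [1] proved that the price of stability of fair cost sharing is $H_n$. The closest work on reaching low cost quickly is by Balcan, Blum and Mansour [4, 5]. They obtain polylogarithmic guarantees, even in general networks, when a central agency advertises a good solution. They also observe that noisy best response alone is too slow. Other approaches use advice in related covering games [6], subsidies [9], a redesigned game [25], or an initially empty undirected network [10].

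The factor $H_n$ can also be reached through joint moves. It holds for strong equilibria [15], and coalitional dynamics are studied in [3]. Gupta, Lee and Li [16] obtain $H_k+\varepsilon$ for set cover by a local search that moves all elements of a set at once. To our knowledge, no polynomial-time logarithmic guarantee was known for memoryless unilateral dynamics started from an arbitrary state without advice.

Our analysis follows the principle of Liu, Mohanty, Raghavendra, Rajaraman and Wu [19]: a reversible chain soon becomes *locally stationary*, whether or not it mixes. They apply it to independent sets and spiked models; see also Davies and Tan [12]. Comparing prices with the optimum is the dual fitting method of Chvátal [11]. Our choice probabilities are an instance of Luce's rule [20]. Favoring large groups while making new groups rare is also a feature of Gibbs samplers for mixture models [24].

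### 1.2 Our Contributions

We give a mechanism in which a revising player picks a strategy with probability inversely proportional to what it would cost her. Taking $k=n$, a player who shares her resource with a fraction $z$ of the population revises at rate about $1+\varepsilon\ln(1/z)$. A player who is alone on a shared resource revises much faster. The mechanism uses no advice and no knowledge of the scale of the costs.

Our first result is that this mechanism attains the ratio stated in the abstract, in every set-cover game with a private option. The time needed is polynomial in both the number of players and the number of strategies, with a bound that does not depend on the costs. With uniform clocks, logit-response can be a polynomial factor from optimal for superpolynomial time, whatever its rationality parameter.

Our second result concerns a changing population. On a schedule fixed in advance, each arrival or departure adds at most $\tilde O(s)\,c_{\max}$ to the cumulative cost bound. Here $c_{\max}$ is the largest cost of an undominated strategy, and $\tilde O$ hides logarithmic factors and powers of $1/\varepsilon$. For slow enough change, the dynamic price of anarchy is therefore logarithmic, while the static one is linear.

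Both results follow from one inequality, which takes the place of the logarithmic Sobolev inequality of [26]. It says that any distribution with high expected cost loses relative entropy quickly. Its main step is a second-order stability estimate, showing that a resource cannot stay in use unless its users depend on it enough to account for its cost.

**Organization.** Section 2 defines the games and shows why uniform clocks fail. Section 3 states the mechanism and the two theorems. Section 4 collects facts on the Markov process, and Sections 5 and 6 prove the theorems.

## 2. SETUP

### 2.1 Set-Cover Game

Fix integers $k,s\ge2$, and write $H_k=1+\frac12+\dots+\frac1k$.

**DEFINITION 1 (SET-COVER GAME WITH A PRIVATE OPTION).** *There are $n$ players and a finite set of resources $e$ with costs $c_e>0$. Player $i$ has a set $A_i$ of at most $s-1$ available resources. She also has a private strategy $o_i$ of cost $b_i>0$, where $b_i\le c_e$ for all $e\in A_i$. Each resource is available to at most $k$ players.*

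*In a profile $\sigma$, the load $x_e$ is the number of players on $e$. Player $i$ pays $\mathrm{cost}_i(\sigma)=c_e/x_e$ if $\sigma_i=e$, and she pays $b_i$ if $\sigma_i=o_i$. The social cost is*
$$C(\sigma)=\sum_i \mathrm{cost}_i(\sigma)=\sum_{e:\,x_e\ge1}c_e+\sum_{i:\,\sigma_i=o_i}b_i ,$$
*and $\mathrm{OPT}$ is its minimum.*

The condition on $b_i$ holds whenever a player can buy her cheapest resource for exclusive use. Adding this option to an instance of weighted set cover leaves its optimum unchanged. Any profile then yields a cover of cost at most $C(\sigma)$.

A resource with $c_e>kb_i$ is strictly dominated by $o_i$, and players never use such resources. Play thus takes place in
$$\Omega=\prod_i S_i,\qquad S_i=\{o_i\}\cup\{e\in A_i: c_e\le kb_i\}.$$
We call the strategies in $S_i$ undominated. The benchmark $\mathrm{OPT}$ is still taken over all profiles. Let $c_{\max}$ be the largest full cost, $c_e$ or $b_i$, of a strategy in $\bigcup_iS_i$. Since $\mathrm{OPT}\ge b_i$ for every $i$,
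$$\theta:=c_{\max}/\mathrm{OPT}\le k .$$

**EXAMPLE 1 (CARS AND A TRAIN).** Let every $b_i$ equal $1$, and let one resource of cost $c\in(1,n)$ be available to all players. The all-private profile is a strict Nash equilibrium of cost $n$, while $\mathrm{OPT}=c$.

On the other hand, every game in Definition 1 has an equilibrium of cost at most $H_k\,\mathrm{OPT}$. This is tight already for $s=2$: take $n=k$, $b_i=1/i$, and $c$ slightly above $1$ [1].

### 2.2 Logit-Response with Uniform Clocks

In standard logit-response, each player has a Poisson clock of rate $1$. When it rings, she picks strategy $a$ with probability proportional to $\exp(\beta u_i(a,\sigma_{-i}))$, where $\beta\ge0$. Two natural payoffs are $u_i=-\mathrm{cost}_i$ and $u_i=-\ln\mathrm{cost}_i$. They have the same best responses and the same pure equilibria. Neither works for any $\beta$.

**EXAMPLE 2.** Let $n$ be large, and start from the all-private profile.

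(a) Let $u_i=-\mathrm{cost}_i$, and take Example 1 with $c=\sqrt n$. If $\beta\le1$, each revision selects the private strategy with probability at least $1/4$. The expected cost is then always at least $n/4$. If $\beta\ge1$, the probability that anyone has moved by time $t$ is at most $nt\exp(1-\sqrt n)$.

(b) Let $u_i=-\ln\mathrm{cost}_i$ and $\beta\ge2$. Take Example 1 with $c=n^{3/4}$, and put $j=\lfloor\sqrt n/4\rfloor$. The load is a birth–death chain. For $x<j$, its birth rate at $x$ is at most $n(x+1)^2/c^2$, and its death rate at $x+1$ is at least $(x+1)/2$. The ratio of these rates is at most $1/2$. By reversibility, the load equals $j$ at any given time with probability at most $2^{-j}$. Hence it exceeds $j$ by time $t$ with probability at most $nt2^{-j}$.

(c) Let $u_i=-\ln\mathrm{cost}_i$ and $\beta\le2$. Take $b_i=1$ and $6n^2$ resources of cost $1$, available to everyone, so that $\mathrm{OPT}=1$. At a revision, the resources used by others have total choice weight at most $4n^2$. The remaining resources have weight at least $5n^2$, so one of them is chosen with probability at least $1/2$. Players whose last choice was of this kind, or who have not yet revised, occupy distinct strategies. The expected cost is therefore always at least $n/2$.

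In each case the expected cost is $\Omega(n^{1/4})\,\mathrm{OPT}$ for a time $\exp(\Omega(\sqrt n))$.

## 3. MAIN RESULTS

### 3.1 An Efficient Mechanism

Fix $\varepsilon\in(0,1]$, and set
$$L=1+\varepsilon H_k,\qquad R=sL/\varepsilon,$$
$$r_1=R,\qquad r_x=1+\varepsilon(H_k-H_x)\quad(2\le x\le k). \tag{1}$$

Player $i$ has a clock of rate $\rho_i(\sigma)$. This rate is $1$ if she uses her private strategy, and $r_x$ if she uses a resource of load $x$. When the clock rings, she picks $a\in S_i$ with probability
$$\frac{1/\mathrm{cost}_i(a,\sigma_{-i})}{\sum_{a'\in S_i}1/\mathrm{cost}_i(a',\sigma_{-i})}. \tag{2}$$
This is the logit choice for $u_i=-\ln\mathrm{cost}_i$ with $\beta=1$. We call the mechanism *harmonic logit-response*.

A player needs only the costs and current loads of her own strategies, together with the parameters $k,s,\varepsilon$. All clock rates lie in $[1,R]$. The expected number of revisions up to time $t$ is therefore at most $nRt$.

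**LEMMA 1.** *Harmonic logit-response is irreducible on $\Omega$ and reversible with respect to*
$$\pi(\sigma)\ \propto\ \prod_{i:\,\sigma_i=o_i}\frac1{b_i}\ \prod_e\ \prod_{x=1}^{x_e}\frac{x}{c_e\,r_x}. \tag{3}$$

Our bounds involve two quantities that depend only on $k,s,\varepsilon$. The first is the ratio $\Gamma$, given explicitly in (15). For an absolute constant $c_0$, it satisfies
$$\Gamma\le(1+c_0\varepsilon)H_k+c_0\,\varepsilon^{-2}\ln(s/\varepsilon). \tag{4}$$
The second is
$$B=90\,\varepsilon^{-3}L(s+L)\,\ell=\tilde O(s),\qquad\text{where }\ell=\ln(sk^2R). \tag{5}$$

**THEOREM 2.** *Run harmonic logit-response in a game of Definition 1, from any initial distribution on $\Omega$. Then*
$$\frac1T\int_0^T\mathbb E\,C(\sigma(t))\,dt\le(\Gamma+1)\,\mathrm{OPT}\qquad\text{for all }T\ge B\,n\,\theta, \tag{6}$$
*and*
$$\mathbb E\,C(\sigma(t))\le(\Gamma+1)\,\mathrm{OPT}\qquad\text{for all }t\ge32\,RB^2n^3\theta^2. \tag{7}$$
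*Here $\theta=c_{\max}/\mathrm{OPT}\le k$.*

With $\varepsilon=1$ the ratio is $O(\log ks)$. For every fixed $\delta>0$, it is NP-hard to approximate set cover within $(1-\delta)\ln N$ on instances of size $N$ [14]. So, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no process that can be simulated in randomized polynomial time achieves $o(\log ks)$ in all these games. This includes centralized processes.

If $\log s=o(\log k)$, letting $\varepsilon$ tend to zero slowly gives the ratio $(1+o(1))H_k$, still in polynomial time. This matches the worst-case price of stability, including its leading constant. The theorem concerns cost; it does not assert that play settles at a Nash equilibrium.

The intuition is as follows. By (2), a resource attracts newcomers roughly in proportion to its load. A small group therefore behaves like a branching process, which grows when the potential users are *together* paying much more than the resource costs. Unilateral moves thus imitate a coalition. The slow decrease of $r_x$ gives larger groups a slight advantage, which destabilizes states where players are spread over redundant resources. Finally, the fast clock of a lone user keeps failed experiments cheap.

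### 3.2 Robustness to Arrivals and Departures

Now let players join and leave one at a time. The schedule specifies the times, the departing players, and the data $(A_i,b_i)$ of arriving players. It is arbitrary but fixed in advance, with finitely many changes in any bounded interval.

We assume that Definition 1 holds at all times with the same $k$ and $s$. An entrant may start on any strategy in $S_i$, and this choice may depend on the whole history. Let $n(t)$ and $\mathrm{OPT}(t)$ be the population and the optimum at time $t$. Let $\Delta(T)$ be the number of changes in $(0,T]$, and take $c_{\max}$ over all the games that occur.

**THEOREM 3.** *Under these assumptions, for every initial distribution on $\Omega$ and every $T>0$, harmonic logit-response satisfies*
$$\int_0^T\mathbb E\,C(\sigma(t))\,dt\ \le\ \Gamma\int_0^T\mathrm{OPT}(t)\,dt+B\,c_{\max}\big(n(0)+\Delta(T)\big). \tag{8}$$

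Changes may come in bursts. If their long-run rate is $1/\Lambda$, they add at most $Bc_{\max}/\Lambda$ to the bound on the long-run average cost.

For example, suppose that all costs $c_e$ and $b_i$ equal $1$, and that at least $n$ players are always present. Then $\mathrm{OPT}(t)\ge n/k$. The long-run ratio is at most $\Gamma+1$ for up to $n/(Bk)$ changes per unit time. For fixed $k,s,\varepsilon$, this rate is linear in the population.

## 4. PRELIMINARIES

### 4.1 Prices and the Stationary Distribution

For $0\le y\le k-1$, put $w_y=(y+1)/r_{y+1}$. This sequence is increasing, and $1/w_y\le L/(y+1)$ for $y\ge1$. For $2\le y\le k-1$ we have $r_y=r_{y+1}+\varepsilon/(y+1)$, and hence
$$\frac{w_y}{w_{y-1}}-1=\frac{1+\varepsilon/r_{y+1}}{y}\le\frac{1+\varepsilon}{y}. \tag{9}$$

Given $\sigma_{-i}$, define the *weight* of a strategy $a\in S_i$ and the *price* of player $i$ by
$$v_i(a)=\frac1{\rho_i(a,\sigma_{-i})\,\mathrm{cost}_i(a,\sigma_{-i})},\qquad p_i=\frac1{\sum_{a\in S_i}v_i(a)}.$$
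Thus $v_i(o_i)=1/b_i$, and $v_i(e)=w_y/c_e$ when $y$ other players use $e$. The price does not depend on $\sigma_i$, and $p_i\le b_i$.

**Proof of Lemma 1.** For fixed $\sigma_{-i}$, the right side of (3) is proportional to $v_i(\sigma_i)$. Write $\rho_a=\rho_i(a,\sigma_{-i})$. The rate at which $i$ moves from $a$ to $a'$ is
$$\rho_a\,\frac{\rho_{a'}v_i(a')}{\sum_{a''}\rho_{a''}v_i(a'')}.$$
After multiplication by $v_i(a)$, this is symmetric in $a$ and $a'$. All these rates are positive, which gives irreducibility. $\square$

In particular, $\pi(\sigma_i=a\mid\sigma_{-i})=p_iv_i(a)$.

**LEMMA 4.** *Let $\pi$ and $\pi'$ be the stationary distributions before and after a player $i$ is added. For every profile $\sigma$ of the others and every $a\in S_i$,*
$$\pi'(\sigma,a)\ge\exp(-\ell)\,\pi(\sigma),\qquad\sum_{a'\in S_i}\pi'(\sigma,a')\le\exp(\ell)\,\pi(\sigma).$$
*Consequently $\min_\sigma\pi(\sigma)\ge\exp(-n\ell)$ in an $n$-player game.*

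**PROOF.** Adding $i$ on strategy $a$ multiplies the right side of (3) by $v_i(a)$. For $e\in S_i$ we have $b_i\le c_e\le kb_i$, and $1/R\le w_y\le k$. Therefore
$$b_iv_i(a)\ge\frac1{kR},\qquad 1\le b_i\sum_{a'}v_i(a')\le sk.$$
It follows that the normalizing constant is multiplied by a number in $[1/b_i,\,sk/b_i]$. Both inequalities follow, since $\exp(\ell)=sk^2R$. For the last claim, add the players one by one. $\square$

### 4.2 Relative Entropy and Imbalance

Write $D(\mu:\pi)=\sum_\sigma\mu(\sigma)\ln(\mu(\sigma)/\pi(\sigma))$. By Lemma 4, $D(\mu:\pi)\le n\ell$ for every distribution $\mu$ on $\Omega$.

Call $\sigma$ and $\sigma'$ *adjacent* if they differ in the strategy of exactly one player $i$. For such a pair, define the flow
$$J(\sigma,\sigma')=\mu(\sigma)\,p_i\,v_i(\sigma'_i).$$
The *imbalance* of $\mu$ is the following sum over unordered adjacent pairs:
$$\mathcal I(\mu)=\sum_{\{\sigma,\sigma'\}}\Big(\sqrt{J(\sigma,\sigma')}-\sqrt{J(\sigma',\sigma)}\Big)^2 .$$
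It is a convex function of $\mu$, because $(\sqrt u-\sqrt v)^2$ is convex in $(u,v)$.

The next lemma is our form of local stationarity [19]. Its proof uses standard entropy estimates in continuous time [13] and in discrete time [23].

**LEMMA 5.** *In a fixed game, the law $\mu(t)$ of $\sigma(t)$ satisfies, for $t>0$,*
$$4\int_0^t\mathcal I(\mu(u))\,du\le D(\mu(0):\pi)-D(\mu(t):\pi), \tag{10}$$
$$\mathcal I(\mu(t))\le n\ell\sqrt{2nR/t}. \tag{11}$$

**PROOF.** Let $W$ be the generator of the process. For a distribution $\mu$, put $g=\sqrt{\mu/\pi}$ and
$$\mathcal E(g)=\sum_{\{\sigma,\sigma'\}}\pi(\sigma)W(\sigma,\sigma')\big(g(\sigma)-g(\sigma')\big)^2.$$

We first show that $\mathcal E(g)\ge\mathcal I(\mu)$. Fix $i$ and $\sigma_{-i}$, and write $\pi_a=p_iv_i(a)$ and $g_a=g(a,\sigma_{-i})$. Apart from the common factor $\pi(\sigma_{-i})$, the contribution to $\mathcal E(g)$ is
$$\sum_{\{a,a'\}}\frac{\rho_a\pi_a\,\rho_{a'}\pi_{a'}}{\sum_{a''}\rho_{a''}\pi_{a''}}(g_a-g_{a'})^2=\min_z\sum_a\rho_a\pi_a(g_a-z)^2.$$
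The contribution to $\mathcal I(\mu)$ is the same expression with every $\rho_a$ replaced by $1$. The claim follows from $\rho_a\ge1$.

For $t>0$ the density $f=\mu(t)/\pi$ is positive, and
$$-\frac{d}{dt}D(\mu(t):\pi)=\sum_{\{\sigma,\sigma'\}}\pi(\sigma)W(\sigma,\sigma')\big(f(\sigma)-f(\sigma')\big)\ln\frac{f(\sigma)}{f(\sigma')}\ge4\,\mathcal E(\sqrt f).$$
Here we used $(u-v)\ln(u/v)\ge4(\sqrt u-\sqrt v)^2$. Integration gives (10).

For (11), let $M=\mathrm{Id}+W/(2nR)$. This is a reversible kernel with $M(\sigma,\sigma)\ge1/2$. Write $\mathrm{Ent}(f)=\mathbb E[f\ln f]-\mathbb Ef\,\ln\mathbb Ef$. For $g\ge0$ we have $\mathrm{Ent}(g^2)\ge\mathrm{Var}(g)$. Indeed, if $\mathbb Eg^2=1$, Jensen's inequality gives $\mathrm{Ent}(g^2)\ge-2\ln\mathbb Eg\ge1-(\mathbb Eg)^2$. Hence, for any $\mu$,
$$\begin{aligned}D(\mu:\pi)-D(\mu M:\pi)&=\sum_\sigma\pi(\sigma)\,\mathrm{Ent}_{M(\sigma,\cdot)}(g^2)\\&\ge\sum_\sigma\pi(\sigma)M(\sigma,\sigma)\sum_{\sigma'}M(\sigma,\sigma')\big(g(\sigma)-g(\sigma')\big)^2\ \ge\ \frac{\mathcal I(\mu)}{2nR}.\end{aligned}$$
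It follows that $\sum_{j\ge0}\mathcal I(\mu(0)M^j)\le2nR\cdot n\ell$. The law $\mu(t)$ is a mixture of the laws $\mu(0)M^j$, with Poisson weights of mean $2nRt$. Each weight is at most $(2nRt)^{-1/2}$. Convexity of $\mathcal I$ now gives (11). $\square$

## 5. PROOF OF THEOREM 2

The core of the paper is the following inequality.

**LEMMA 6.** *For every game of Definition 1 and every distribution $\mu$ on $\Omega$,*
$$\mathbb E_\mu C\ \le\ \Gamma\cdot\mathrm{OPT}+\frac{4B}{\ell}\,c_{\max}\,\mathcal I(\mu).$$

We first deduce Theorem 2. By Lemma 6 and (10), the time average in (6) is at most $\Gamma\,\mathrm{OPT}+Bc_{\max}n/T$. By Lemma 6 and (11),
$$\mathbb E\,C(\sigma(t))\le\Gamma\,\mathrm{OPT}+4Bc_{\max}\,n\sqrt{2nR/t}.$$
In both cases the second term is at most $\mathrm{OPT}$ for the stated times. It remains to prove Lemma 6.

### 5.1 Proof of Lemma 6

Fix $\mu$, and write $\mathbb E[X;A]$ for $\mathbb E_\mu[X\mathbf 1_A]$.

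Let $a$ be a resource or a private strategy. An *entry* into $a$ is an ordered adjacent pair $(\sigma,\sigma')$ in which the moving player switches to $a$. For an entry, put
$$J^+=J(\sigma,\sigma'),\qquad J^-=J(\sigma',\sigma),\qquad d=\sqrt{J^+}-\sqrt{J^-}.$$
Let $\mathcal I_a$ be the sum of $d^2$ over all entries into $a$. Then $\sum_a\mathcal I_a=2\mathcal I(\mu)$. We will use the elementary bounds
$$J^+\le(1+\varepsilon)\big(J^-+d^2/\varepsilon\big),\qquad J^-\le2J^++2d^2. \tag{12}$$

Set
$$m=2+\lceil\log_{1+\varepsilon}(R+1)\rceil,\qquad G=(1+\varepsilon)^2L+5m+2.$$
We need two estimates for a single resource. The first bounds the total price of its potential users. The second charges its cost mainly to the prices of its actual users.

**LEMMA 7.** *For every resource $e$,*
$$\mathbb E\sum_{i:\,e\in A_i}p_i\ \le\ c_e\Big(G+\frac{5R}{\varepsilon}\,\mathcal I_e\Big).$$

**LEMMA 8.** *For every resource $e$,*
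$$\varepsilon\Big(1-\frac\varepsilon3\Big)c_e\,\mu(x_e\ge1)\le\Big(1+4\varepsilon+\frac1L\Big)\mathbb E\sum_{i:\,\sigma_i=e}p_i+\frac{16\varepsilon}{s}\,\mathbb E\sum_{i:\,e\in S_i}p_i+\frac{34L^2}{\varepsilon^2}\,c_e\,\mathcal I_e .$$

Let $\Pi=\sum_i\mathbb Ep_i$. Apply Lemma 7 to the resources used in an optimal profile, and use $p_i\le b_i$ for the players who are private in that profile. Note that $\mathcal I_e=0$ when $c_e>c_{\max}$. We obtain
$$\Pi\le G\cdot\mathrm{OPT}+\frac{10R}{\varepsilon}\,c_{\max}\,\mathcal I(\mu). \tag{13}$$

Over the entries into $o_i$, the flows $J^+$ sum to $\mathbb E[p_i/b_i;\sigma_i\ne o_i]$. The flows $J^-$ sum to $\mathbb E[1-p_i/b_i;\sigma_i=o_i]$. So (12) gives
$$b_i\,\mu(\sigma_i=o_i)\le2\,\mathbb Ep_i+2b_i\mathcal I_{o_i}.$$
Multiply this by $\varepsilon$, sum over $i$, and add Lemma 8 for all $e$. Each player uses at most one resource and has fewer than $s$ available. Therefore
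$$\varepsilon\Big(1-\frac\varepsilon3\Big)\mathbb EC\le\Big(1+22\varepsilon+\frac1L\Big)\Pi+\frac{68L^2}{\varepsilon^2}\,c_{\max}\,\mathcal I(\mu). \tag{14}$$

Define
$$\Gamma=\frac{(1+22\varepsilon+1/L)\,G}{\varepsilon(1-\varepsilon/3)}. \tag{15}$$
Substitute (13) into (14). In the resulting bound on $\mathbb EC$, the coefficient of $\mathrm{OPT}$ is $\Gamma$. The coefficient of $c_{\max}\mathcal I(\mu)$ is at most
$$\frac{3}{2\varepsilon}\cdot\frac{240sL+68L^2}{\varepsilon^2}\le\frac{360L(s+L)}{\varepsilon^3}=\frac{4B}{\ell}.$$
This proves Lemma 6.

To verify (4), note that $\ln L\le\varepsilon^2L+2\ln(1/\varepsilon)$. Hence $m=O(\varepsilon L+\varepsilon^{-1}\ln(s/\varepsilon))$, and
$$G=(1+O(\varepsilon))L+O(\varepsilon^{-1}\ln(s/\varepsilon)).$$
Since $L/\varepsilon=H_k+1/\varepsilon$, we get $G/\varepsilon=(1+O(\varepsilon))H_k+O(\varepsilon^{-2}\ln(s/\varepsilon))$. We also get $G/(\varepsilon L)=O(\varepsilon^{-2}\ln(s/\varepsilon))$. These two bounds give (4).

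### 5.2 Proof of Lemma 7

The following notation is used here and in Section 5.3.

Rescaling all costs rescales the prices and leaves the flows unchanged. We may therefore assume $c_e=1$. Let $N=\{i:e\in S_i\}$, so that $p_i\le b_i\le1$ for $i\in N$. Write $x=x_e$, and put
$$U=\sum_{i\in N:\,\sigma_i\ne e}p_i,\qquad K=\sum_{i:\,\sigma_i=e}p_i,\qquad V=r_x-K\quad(x\ge1).$$

All entries below are entries into $e$. At a profile $\sigma$ of load $x$,
$$\sum_{\text{entries starting at }\sigma}J^+=\mu(\sigma)\,w_xU, \tag{16}$$
$$\sum_{\text{entries ending at }\sigma}J^-=\mu(\sigma)\sum_{i:\,\sigma_i=e}(1-w_{x-1}p_i)=\mu(\sigma)\,w_{x-1}V\qquad(x\ge1). \tag{17}$$
Terms containing the factor $U$ are read as zero when $U=0$; this covers the case $x=k$. In (17), each user of $e$ contributes between $0$ and $\mu(\sigma)$. In particular $V\ge0$, and
$$K\le\min(x,r_x). \tag{18}$$
Let $\mathcal I_{e,y}$ be the part of $\mathcal I_e$ that comes from entries starting at load $y$.

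*Profiles in which $e$ is used.* Fix $1\le y\le k-1$. Sum the first bound of (12) over the entries starting at load $y$, and divide by $w_y\ge2/L$. This gives
$$\mathbb E[U;x=y]\le(1+\varepsilon)\,\mathbb E[r_x-K;x=y+1]+L\,\mathcal I_{e,y}/\varepsilon.$$
Now sum over $y$. Since $r_x\le L$ for $x\ge2$, and $K\le1$ for $x=1$,
$$\mathbb E[U+K;x\ge1]\le(1+\varepsilon)L\,\mu(x\ge1)+L\,\mathcal I_e/\varepsilon. \tag{19}$$

*Profiles in which $e$ is unused.* The same argument would lose the large factor $R$ here. Instead we follow the growth of a group through $m$ entries. Define
$$q_i=\Big(\sum_{a\in S_i\setminus\{e\}}v_i(a)\Big)^{-1}\le1,\qquad Q=\sum_{i\in N:\,\sigma_i\ne e}q_i.$$
An entry raises the load of no resource other than $e$, so it lowers no $q_i$. Hence it lowers $Q$ by at most $1$.

At load $y\le k-1$, a player of $N$ outside $e$ has $p_i=q_i/(1+w_yq_i)\ge q_i/(1+w_y)$. Thus
$$w_yU\ge\frac{(y+1)\,Q}{r_{y+1}+y+1}.$$

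For $0\le y\le m$, put
$$z_y=(1+\varepsilon)^2(L+m)+m-y,\qquad\alpha_y=\mu(x=y,\ Q\ge z_y).$$
Let $y<\min(m,k)$. An entry that starts in $\{x=y,\ Q\ge z_y\}$ ends in $\{x=y+1,\ Q\ge z_{y+1}\}$. By (17), the flows $J^-$ of these entries sum to at most $(y+1)\alpha_{y+1}$. So (12) and (16) give
$$\mathbb E[Q;\,x=y,\ Q\ge z_y]\le(1+\varepsilon)(r_{y+1}+y+1)\big(\alpha_{y+1}+\mathcal I_{e,y}/\varepsilon\big). \tag{20}$$

If $y\ge1$, then $r_{y+1}+y+1\le L+m$, and the left side of (20) is at least $z_y\alpha_y$. Hence
$$\alpha_y\le\frac{\alpha_{y+1}+\mathcal I_{e,y}/\varepsilon}{1+\varepsilon}\qquad(1\le y<m).$$
This holds also when $y\ge k$, because then $\alpha_y=0$. Iterating, and using $\alpha_m\le1$, we obtain
$$\alpha_1\le(1+\varepsilon)^{1-m}+\sum_{y\ge1}\mathcal I_{e,y}/\varepsilon.$$
Insert this into (20) with $y=0$. By the choice of $m$,
$$\mathbb E[Q;\,x=0,\ Q\ge z_0]\le1+4R\,\mathcal I_e/\varepsilon.$$
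Since $U\le Q$, it follows that
$$\mathbb E[U;x=0]\le z_0\,\mu(x=0)+1+4R\,\mathcal I_e/\varepsilon. \tag{21}$$

Adding (19) and (21) gives $\mathbb E[U+K]\le z_0+1+5R\,\mathcal I_e/\varepsilon$. Each player with $e\in A_i\setminus S_i$ has $p_i\le b_i<1/k$, so these players contribute at most $1$ in total. Finally, $z_0+2\le G$. $\square$

### 5.3 Proof of Lemma 8

The idea is to follow the excess demand $U+K-r_x$, which tends to push the load in the direction of its own sign. Each entry raises it by $\varepsilon/x$ through the clocks. Such feedback is incompatible with balanced flows unless entries also lower the prices, and the fall in prices is controlled by $K$.

On profiles with $x\ge1$, define
$$h=\begin{cases}U-L,&x=1,\\ U+K-r_x=U-V,&x\ge2,\end{cases}\qquad\hat h=\min(h,2L).$$
Then $-L\le\hat h\le2L$. Let $\sum'$ denote summation over entries that start at load at least $1$. We bound
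$$\Sigma={\sum}'J^-\big(\hat h(\sigma')-\hat h(\sigma)\big)$$
from below and from above.

**Step 1: the lower bound.** For $j\in N$, let $y_j$ be the number of players other than $j$ on $e$. Put
$$Y=\sum_{j\in N}w_{y_j}p_j^2.$$
Consider an entry $(\sigma,\sigma')$ by player $i$ that ends at load $x'\ge2$. Primes denote values at $\sigma'$. We have $p_i'=p_i$. Let $j\in N\setminus\{i\}$, and write $y=y_j'\ge1$.

If $y=1$, then $j$ is the only user of $e$ in $\sigma$. Her price is counted in $h(\sigma')$ but not in $h(\sigma)$, so her contribution to the increment of $h$ is nonnegative.

If $y\ge2$, the weight of $e$ for player $j$ rises by $\delta=w_y-w_{y-1}$, and none of her other weights rises. Thus $1/p_j\ge1/p_j'-\delta$. Since $p_j'\le1/w_y$, we have $1-\delta p_j'\ge w_{y-1}/w_y$. By (9),
$$p_j-p_j'\le\frac{\delta\,(p_j')^2}{1-\delta p_j'}\le\frac{1+\varepsilon}{y}\,w_y\,(p_j')^2.$$

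The term subtracted in $h$ falls by $\varepsilon/x'$ when $x'\ge3$, and by $L-r_2\ge\varepsilon/2$ when $x'=2$. Moreover, the increment of $\hat h$ is at least that of $h$ when $h(\sigma')\le2L$, and is nonnegative otherwise. Therefore
$$\hat h(\sigma')-\hat h(\sigma)\ge\frac{\varepsilon}{x'}\,\mathbf 1\{h(\sigma')\le2L\}-(1+\varepsilon)\sum_{j\in N\setminus\{i\}}\frac{w_{y_j'}\,(p_j')^2}{y_j'}.$$

Multiply by $J^-$ and sum over the entries ending at $\sigma'$. By (17), the total flow is $\mu(\sigma')\,x'(1-K'/r_{x'})$, which is at least $\mu(\sigma')\,x'(1-K')$. For a given $j$, there are exactly $y_j'$ possible movers $i\ne j$, and each carries flow at most $\mu(\sigma')$. Summing over $\sigma'$ gives
$$\Sigma\ge\varepsilon\,\mu(x\ge2,\ h\le2L)-\varepsilon\,\mathbb EK-(1+\varepsilon)\,\mathbb EY.$$

To bound $\mathbb EY$, multiply the first inequality of (12) by the mover's price, which is at most $1$, and sum over all entries. This yields
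$$\mathbb E\sum_{j\in N:\,\sigma_j\ne e}w_{y_j}p_j^2\le(1+\varepsilon)\Big(\mathbb E\sum_{j:\,\sigma_j=e}\big(p_j-w_{y_j}p_j^2\big)+\mathcal I_e/\varepsilon\Big).$$
Hence $\mathbb EY\le(1+\varepsilon)(\mathbb EK+\mathcal I_e/\varepsilon)$, and
$$\Sigma\ge\varepsilon\,\mu(x\ge2,\ h\le2L)-(1+4\varepsilon)\,\mathbb EK-4\,\mathcal I_e/\varepsilon. \tag{22}$$

**Step 2: the upper bound.** On profiles with $1\le x\le k-1$, put $\psi=\hat h-1/w_x$. Let $\lambda=\varepsilon^2/(12L^2)$. Then $|\psi|\le2L$ and $\lambda|\psi|\le1/6$.

For an entry, evaluate $\psi$ at its starting profile. Since $J^-=J^+-2d\sqrt{J^+}+d^2$,
$$J^-\psi\ge J^+(\psi-\lambda\psi^2)-(1/\lambda+2L)\,d^2.$$
For an entry that starts at load $y$,
$$\hat h(\sigma')-\hat h(\sigma)=\big(\hat h(\sigma')-1/w_y\big)-\psi(\sigma).$$
Sum the first term using (17). Sum the second using the preceding inequality and (16). We obtain
$$\Sigma\le\frac{14L^2}{\varepsilon^2}\,\mathcal I_e-\mathbb E[F;x\ge1], \tag{23}$$
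where
$$F=w_xU(\psi-\lambda\psi^2)-\mathbf 1\{x\ge2\}\,V\,(w_{x-1}\hat h-1).$$

**Step 3: a pointwise bound.** We claim that
$$F\ \ge\ \begin{cases}-3L,&x=1,\\ 1,&x\ge2,\ h>2L,\\ -\varepsilon^2/3-K/L,&x\ge2,\ h\le2L.\end{cases} \tag{24}$$

*Case $x=1$.* If $\psi\ge0$, then $F\ge0$. Otherwise $\psi=U-\tau$, where $\tau=L+r_2/2$. Since $1\le r_2\le L\le r_2+3/2$, we have $\tau\le3L/2$ and $\tau\le3r_2$. Therefore
$$F\ge-\frac76\,w_1U(\tau-U)\ge-\frac76\cdot\frac{\tau^2}{2r_2}\ge-3L.$$

*Case $x\ge2$ and $h>2L$.* Here $U>0$, so $x<k$. Since $1/w_x\le L/3$, we have $\psi\ge5L/3$, and hence $\psi-\lambda\psi^2\ge L$. Using $V\le L$,
$$F\ge w_xL(U-2V)=w_xL(h-V)\ge w_xL^2\ge1.$$

*Case $x\ge2$ and $h\le2L$.* If $U=0$, then $F=V(w_{x-1}V+1)\ge0$. Otherwise $x<k$. Put $\kappa=K/r_x\in[0,1]$ and $\eta=\varepsilon/r_{x+1}$. From (9) and $w_{x-1}V=x(1-\kappa)$, we get
$$(w_x-w_{x-1})V=(1+\eta)(1-\kappa).$$
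Since $h=U-V$, this gives the identity
$$w_xU\psi-V(w_{x-1}h-1)=w_xh^2+\gamma h,\qquad\text{where }\gamma=\eta(1-\kappa)-\kappa.$$
Also $U=h+V\le3L$, so
$$\lambda w_xU\psi^2\le6\lambda L\,\big(w_xh^2+1/w_x\big)\le w_xh^2/2+\varepsilon^2/6.$$
Complete the square, and use $\gamma^2\le\eta^2+\kappa^2$ and $1\le r_{x+1}\le r_x$. Then
$$F\ge-\frac{\eta^2+\kappa^2}{2w_x}-\frac{\varepsilon^2}{6}\ge-\frac{\varepsilon^2}{3}-\frac{K^2}{2x\,r_x}.$$
By (18), $K^2/(2xr_x)\le K/(2\max(x,r_x))\le K/(x+r_x)$. Finally, $x+r_x=L+x-\varepsilon H_x\ge L$. This proves (24).

**Step 4: combining the bounds.** From (22), (23) and (24),
$$\varepsilon\Big(1-\frac\varepsilon3\Big)\mu(x\ge2)\le\Big(1+4\varepsilon+\frac1L\Big)\mathbb EK+3L\,\mu(x=1)+\frac{18L^2}{\varepsilon^2}\,\mathcal I_e .$$
We may replace $\mu(x\ge2)$ by $\mu(x\ge1)$ if we replace $3L$ by $4L$.

It remains to bound $\mu(x=1)$. Consider the entries that start at load $0$. Their flows $J^+$ sum to at most $\mathbb EU/R$. Their flows $J^-$ sum to $\mathbb E[1-K/R;x=1]$, which is at least $\mu(x=1)/2$ because $R\ge2$. By (12),
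$$\mu(x=1)\le4\,\mathbb EU/R+4\,\mathcal I_e.$$
Since $L/R=\varepsilon/s$, substituting this bound proves Lemma 8. $\square$

This completes the proofs of Lemma 6 and Theorem 2.

## 6. PROOF OF THEOREM 3

As in [26], we follow the relative entropy across changes of the state space. Let $\pi(t)$ be the stationary distribution of the game present at time $t$, and put $D(t)=D(\mu(t):\pi(t))$. The sets $S_i$ and the rates (1) do not change when other players join or leave.

**LEMMA 9.** *An arrival or a departure increases $D(t)$ by at most $\ell$.*

**PROOF.** Let $i$ be the player concerned. Let $\mu,\pi$ refer to the game without her, and $\mu',\pi'$ to the game with her. In both cases, $\mu$ is the marginal of $\mu'$ on the other players.

For an arrival, use $\mu'(\sigma,a)\le\mu(\sigma)$ and the first inequality of Lemma 4:
$$D(\mu':\pi')\le\sum_{\sigma,a}\mu'(\sigma,a)\Big(\ln\frac{\mu(\sigma)}{\pi(\sigma)}+\ell\Big)=D(\mu:\pi)+\ell.$$

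For a departure, let $\bar\pi$ be the marginal of $\pi'$ on the other players. Relative entropy does not increase on passing to marginals. Together with the second inequality of Lemma 4, this gives
$$D(\mu:\pi)\le D(\mu:\bar\pi)+\ell\le D(\mu':\pi')+\ell.\qquad\square$$

**Completing the proof of Theorem 3.** The schedule is fixed in advance, so between changes $\mu(t)$ evolves as in a fixed game. Apply (10) on each such interval and sum. Using $D(0)\le n(0)\ell$, $D(T)\ge0$ and Lemma 9, we find
$$4\int_0^T\mathcal I(\mu(t))\,dt\le\big(n(0)+\Delta(T)\big)\,\ell .$$
Now apply Lemma 6 to the game present at each time $t$, and integrate over $[0,T]$. This gives (8). $\square$

## 7. CONCLUSION

In set-cover games with a private option, suitable revision clocks let memoryless logit players reach a logarithmic approximation of the optimum in polynomial time. The guarantee survives arrivals and departures, at an additive cost linear in their number. The proof never requires the process to approach its stationary distribution.

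Some restriction on the strategy sets is necessary. If a strategy may consist of two resources, minimizing the social cost contains the Min-Rep problem. That problem has no polylogarithmic approximation unless NP has quasi-polynomial-time algorithms [18].

Three questions remain open: whether the private option can be removed, whether the additive $\log s$ term is needed, and whether Theorem 3 holds for schedules that react to the play.
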